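# The Memory Cost of Reconstructing Reed–Solomon Codes from a Stream of Noisy Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver observes $K$ independent reads of a Reed–Solomon (RS) codeword through a $q$-ary symmetric channel with substitution probability $p$. We ask how much memory it must carry from one read to the next when each read is seen once and computation is unrestricted. For fixed $p$, $K$ and rate $R<1-p^K$, we give an explicit lower bound for all maximum distance separable (MDS) codes of length $n\le q$. Except at finitely many rates, RS codes evaluated in a subfield of size $q^{o(1)}$ attain it asymptotically. Every RS code attains it when $R>1-p^{K-1}$.

We then let the probability $\epsilon\approx1-p$ that a symbol survives be arbitrarily small. For every constant-rate MDS code with $n\le q$, and for $3\le\lambda\le n^{1/7}$, reconstruction from $\lambda/\epsilon$ reads requires $\Omega\big(n/(\epsilon\lambda\log^4\lambda)\big)$ bits. In particular, suppose that $q$ is polynomial in $n$ and $\epsilon=n^{-\beta}$ with $0<\beta\le1/7$. Limiting the memory to a constant number of codewords then raises the number of reads from $O(1/\epsilon)$ to $(1/\epsilon)^{2-o(1)}$, and the exponent $2$ is optimal.

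## I. Introduction

In Levenshtein's *sequence reconstruction problem* [1], a receiver combines several noisy copies of a codeword in order to recover it. DNA storage is a natural instance: sequencing returns many *reads* of the stored data, and the outer code is often an RS code.

**Definition 1.** Given distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$, the $[n,k]_q$ RS code consists of the words $(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\mathbb F_q[x]$ and $\deg f<k$. An $[n,k]_q$ code is MDS if any $k$ coordinates of a uniform codeword are independent and uniform. RS codes are MDS.

Soft-decision reconstruction improves on majority voting by using symbols that have appeared only once. On a noisy channel most of these symbols are wrong, and the decoder must remember them before it knows which ones. In this work, we determine how far this limits reconstruction from reads that arrive one at a time.

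### A. Prior work

Singhvi, Kiah and Yaakobi [2] showed that the capacity of the $K$-draw symmetric channel tends to $1-p^K$ as $q\to\infty$. Majority voting achieves the rate $R_{\rm maj}=1-p^K-K(1-p)p^{K-1}$. They collect all the reads in a multiplicity matrix and run the Koetter–Vardy algorithm [3]. For $p\le K^{-1/(K-1)}$, this reaches
$$R_{\rm KV}=\frac{K\,\big(R_{\rm maj}+(1-p)p^{K-1}\big)^2}{1+(K-1)R_{\rm maj}} .$$
Since then, RS codes over prime fields of polynomial size have been list decoded and list recovered up to capacity in polynomial time [4], [5]. Together with Lemma 1 below, this closes the gap between $R_{\rm KV}$ and $1-p^K$ for those codes, provided that all reads are stored. To our knowledge, the only previous memory lower bound for this problem is the message length $k\log q$.

### B. Our Contributions

We measure the number $S$ of bits kept after each read. For $0<R<1-p^K$, define
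$$g=\frac{1-p^K-R}{(1-p)p^{K-1}},\qquad \theta_t=p^t+(t-1)(1-p)p^{t-1},\qquad h=\max\{t\ge0:\ 1-p^t<R\},$$
and, for $0\le u\le K-1$,
$$m_u(R)=R+\max\Big(\{0\}\cup\big\{(t-g)\theta_t-(1-p^{K-t}):1\le t\le u\big\}\Big).\tag{1}$$

**Informal Theorem (Theorems 1–4).** *Consider codes of constant rate $R$ with $q\ge n\to\infty$.*

1. *Fix $p$ and $K$ with $R<1-p^K$. For vanishing error, every MDS code needs $S\ge(m_h(R)-o(1))\,n\log q$. RS codes evaluated in a subfield of size $q^{o(1)}$ attain this if $R\ne1-p^{h+1}$. All RS codes attain it if $R>1-p^{K-1}$.*
2. *Let $\epsilon=1-pq/(q-1)>0$ and $3\le\lambda\le n^{1/7}$. To succeed with probability $1/2$ from $\lambda/\epsilon$ reads, every MDS code needs $S=\Omega\big(n/(\epsilon\lambda\log^4\lambda)\big)$. If $C\le\lambda\le1/\epsilon$ and $q\ge C/\epsilon^2$, for a constant $C=C(R)$, then $n\log q+O\big(n\log(1/\epsilon)/(\epsilon\lambda)\big)$ bits suffice.*

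The second part is our main lower bound. With $K=\Theta(1/\epsilon)$ reads, it says that the decoder must keep $\Omega(Kn)$ bits, a constant number for every symbol received. Thus no summary of the reads can be more than a factor $O(\log q)$ smaller than the multiplicity matrix of [2], stored sparsely.

Call a decoder *in place* if $S=(1+o(1))k\log q$. Table I illustrates the first part.

| Decoder | Rate threshold |
|---|---|
| Majority vote | 0.525 |
| Soft decoder of [2] | 0.580 |
| In place, every RS code | at least 0.679 |
| In place, best RS or MDS code | exactly 0.784 |
| Capacity (optimal memory tends to $1.982\,n\log q$) | 0.870 |

*Table I. Rate thresholds for $p=0.6$ and $K=4$. At $R=0.784$ the optimal memory jumps from $0.784\,n\log q$ to $1.392\,n\log q$.*

### C. Related Work

Haramaty, Lee and Viola [6] used bounded independence to prove communication lower bounds for decoding a single noisy RS codeword. Codes designed for streaming decoders are studied in [11], and memory–sample tradeoffs for other problems in [9], [10].

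One position of our channel is the *needle problem*. For it, Lovett and Zhang [7] and Braverman et al. [8] proved a space bound of order $1/(\epsilon^2K)$, the former up to a logarithm. We need a bound $n$ times larger, for $n$ dependent needles. Such a bound is false for general codes: if code symbols lie in a fixed subset of density $\epsilon^2$, correct symbols can be recognized on arrival. An RS decoder can also exploit dependence once more than $k$ positions have been received correctly, as Theorem 1 shows. Theorem 4 holds far beyond that point.

Several ingredients are known. Algorithm 1 combines Slepian–Wolf coding [12] with Forney's modified syndromes [13]. Lemma 2 is in the spirit of Shearer's inequality [14]. Theorem 3 applies the folklore collision algorithm described in [7], [8]. Lemma 3 adapts the interval and information arguments of [7], [8], with Hellinger distance used as in [15]. Treating square roots of probabilities as low-degree functions is borrowed from quantum query complexity [16], [17]. The main new step is Lemma 4, which lets us carry the needle bound over to codewords.

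### D. Low Degree and Hellinger Distance

A function on $\mathbb F_q^n$ has *degree at most $d$* if it is a sum of functions of $d$ coordinates each. Equivalently, it is spanned by the additive characters of Hamming weight at most $d$; see [18, Ch. 8]. A function of degree at most $k$ has the same mean on an $[n,k]_q$ MDS code as on $\mathbb F_q^n$.

The squared Hellinger distance is $D(P,Q)=1-\sum_w\sqrt{P(w)Q(w)}\in[0,1]$. Its square root is a metric. It does not increase when the same channel is applied to $P$ and $Q$. It is at most half the Kullback–Leibler divergence in nats.

We write $\log$ for the base-two logarithm.

## II. Streaming Reconstruction over the $K$-Draw Symmetric Channel

Throughout, $\mathcal C$ is an $[n,k]_q$ MDS code with $q\ge n$, and $X$ is uniform on $\mathcal C$. The channel $\mathsf{DMS}_{q,K}(p)$ returns reads $Y_1,\dots,Y_K$. In each read, each symbol is independently replaced with probability $p$ by a uniformly chosen different symbol.

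We use an equivalent description. Let $\epsilon=1-pq/(q-1)>0$. Each *entry* $(s,i)\in[K]\times[n]$ is independently a *hit* with probability $\epsilon$, in which case $Y_{s,i}=X_i$. Otherwise it is a *miss*, and $Y_{s,i}$ is an independent uniform element of $\mathbb F_q$.

**Definition 2.** A *streaming decoder with $S$ bits* starts in a fixed state $W_0$ and computes $W_t\in\{0,1\}^S$ as an arbitrary function of $(t,W_{t-1},Y_t)$. It outputs a codeword $\widehat c(W_K)$. We write $\mathsf{P_{err}}=P(\widehat c\ne X)$.

Time and scratch space within an update are free. Randomization does not help, since the random choices can be fixed by averaging.

## III. RS Codes over the $\mathsf{DMS}_{q,K}(p)$ Channel with Fixed Noise

In this section, $p\in(0,1)$, $K\ge2$ and $R\in(0,1-p^K)$ are fixed, while $n\to\infty$ and $k/n\to R$. Hence $\epsilon=1-p-o(1)$. We first present a decoder and then prove the converse.

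**Parameters.** The decoder uses an integer $u$ and a *fingerprint* map $\eta$ on $\mathbb F_q$.

- In the *subfield case*, the evaluation points lie in a subfield $\mathbb F_{q_0}$ with $q_0=q^{o(1)}$, and $R\ne1-p^{h+1}$. We take $u=h$ and let $\eta$ be the trace to $\mathbb F_{q_0}$.
- In the *general case*, we take $u=K-1$ and let $\eta$ split $\mathbb F_q$ as evenly as possible into $\lceil\log q\rceil$ classes.

Fix $\delta>0$ with $R':=R+2\delta<1-p^{u+1}$. Let $g'>0$ be the value of $g$ at $R'$. Set
$$x_s=\min\{1,\max\{0,s-g'\}\},\qquad G=1-p^K-\min\{g',u\}(1-p)p^{K-1},\qquad n'=\lfloor nR'/G\rfloor .$$
Then $\sum_{s\le t}x_s=\max\{0,t-g'\}$. Also $n'\le n$, with equality if $g'\le u$.

**Labels.** After read $t\le u$, an entry is *confirmed* if its fingerprint has occurred at least twice at its position. It is *refuted* if it is not confirmed but another entry at its position is. Otherwise it is *open*.

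Times $u<t<K$ occur only in the subfield case. There the decoder computes $(\eta(X_i))_i$ from the fingerprints of the first $u+1$ reads, as justified below. An entry is then confirmed if its fingerprint is $\eta(X_i)$, and refuted otherwise.

**Syndromes.** From each read $s<K$, the decoder *selects* some entries. Let $z_i=Y_{s,i}$ at these entries and $z_i=0$ elsewhere. The decoder stores only the linear functional
$$f\mapsto\sum_i z_if(\alpha_i)$$
on polynomials of degree less than $r_s$, where $r_s$ is chosen below. A selected entry $(s,i)$ is *live* until one of two operations is applied to it.

- *Cancelling* it against read $t$ subtracts $Y_{t,i}f(\alpha_i)$ from the functional. This subtracts $Y_{t,i}$ from $z_i$.
- *Discarding* it restricts the functional to polynomials vanishing at $\alpha_i$. This frees one field element of memory.

> **Algorithm 1: Streaming reconstruction**
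>
> For $t=1,\dots,K$:
> 1. Store the fingerprints of $Y_t$.
> 2. Cancel every live entry $(s,i)$ with $\eta(Y_{s,i})=\eta(Y_{t,i})$.
> 3. If $t<K$, update the labels and discard every live refuted entry. Select $(t,i)$ if it is confirmed and $i\le n'$, or if it is open and $i\le x_tn'$. Store the syndrome of read $t$.
> 4. If $t=K$, recover the live entries from the syndromes. Find a codeword that agrees with a live entry or with $Y_K$ in at least $k+\delta n$ positions, and keep only its message.

The last step relies on the next lemma, which is proved in the appendix.

**Lemma 1.** *Fix $K\ge1$ and $\delta>0$. With probability $1-o(1)$, no codeword $c\ne X$ satisfies $c_i\in\{Y_{1,i},\dots,Y_{K,i}\}$ at $k+\delta n$ or more positions.*

**Theorem 1.** *Every RS code has a streaming decoder with $\mathsf{P_{err}}\to0$ and $S\le(m_{K-1}(R)+o(1))\,n\log q$. If the evaluation points lie in a subfield of size $q^{o(1)}$ and $R\neq1-p^{h+1}$, then $m_{K-1}$ can be replaced by $m_h$.*

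*Proof.* All the fingerprints together occupy $o(n\log q)$ bits. They determine which entries are selected, cancelled and discarded.

In the subfield case, $(\eta(X_i))_i$ belongs to the $[n,k]_{q_0}$ RS code on the same points, and the fingerprints are noisy reads of it. With high probability, the first $u+1$ reads hit more than $k+\delta n$ positions. Lemma 1 over $\mathbb F_{q_0}$ then shows that they determine this codeword.

Call position $i$ *clean* if $X_i$ and the misses at $i$ have pairwise distinct fingerprints. By Markov's inequality, all but $o(n)$ positions are clean with high probability. At a clean position, misses are never confirmed or cancelled, and hits are never refuted. The fate of each entry there depends only on $i$ and the hits at $i$. By the law of large numbers, all the counts below therefore hold up to $o(n)$ with high probability.

*Syndrome lengths.* Call a selected entry *persistent* if it is never cancelled. Read $s$ has $\rho_sn$ persistent entries, for a constant $\rho_s$. Take $r_s=\lceil(\rho_s+\delta)n\rceil$.

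At the end, the dimension of the domain of the functional exceeds the number of live entries of read $s$ by at least $\delta n/2$. Outside the live and discarded positions, $z$ has at most $\delta n/4$ nonzero coordinates, since these occur only at unclean positions. Suppose that two vectors with this property give the same functional. The number of undiscarded positions where they differ is at most the dimension of the domain. The polynomials in the domain take arbitrary values on such a set, so the set is empty. Hence the live entries are determined.

*Correctness.* Consider a clean position $i\le n'$ that has a hit. Its last hit lies in read $K$ or stays live, with one exception: it is the only hit, it lies in a read $s\le u$, and $i>x_sn'$. So the number of positions $i\le n'$ at which $X_i$ is available in the last step is
$$\Big(1-p^K-\sum_{s\le u}(1-x_s)(1-p)p^{K-1}\Big)n'=Gn'=R'n .$$
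This exceeds $k+\delta n$, and the output is $X$ by Lemma 1.

*Memory.* After read $t<K$, the number of stored field elements is at most $K\delta n$, plus the number of persistent hits in reads $1,\dots,t$, plus the number of live misses.

If $t\le g'$ or $t>u$, there are no live misses at clean positions, and there are at most $R'n$ persistent hits.

If $g'<t\le u$, then $n'=n$ and $x_s=1$ for $s>t$. The $R'n$ positions counted above include all those with a hit after read $t$. Thus $(R'-1+p^{K-t})n$ persistent hits lie in the first $t$ reads. An entry $(s,i)$ with $s\le t$ and $i\le x_sn$ is a live miss exactly when it is a miss and the other $t-1$ reads hit $i$ at most once. This has probability $\theta_t+o(1)$, so there are $(t-g')\theta_tn$ live misses.

Hence $(m_u(R')+K\delta+o(1))\,n\log q$ bits suffice, and the decoder gives up if this budget is exceeded. For fixed $u$, the function $m_u$ is continuous. Letting $\delta\to0$ slowly completes the proof. ∎

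Next, we show that no decoder does better. Fix $1\le t\le h$, measure entropy in base $q$, and let $\Gamma$ be the set of all hits. It determines the following sets.

1. $V$ is the set of positions with at least two hits in the first $t$ reads, and $\Pi$ is the set of those hits.
2. $O=[t]\times([n]\setminus V)$, and $M=\Gamma\cap O$. Each position has at most one entry in $M$.
3. $F$ is the set of positions with a hit after read $t$.
4. $U$ is the set of entries of $M$ whose position is not in $F$.

Given $\Pi$, consider an auxiliary experiment. For each $i\in V$, write one uniform symbol $\widetilde X_i$ in all the entries of $\Pi$ at position $i$. Fill every other entry $e$ of the first $t$ reads with a uniform symbol $Z_e$. All these symbols are independent. Let $\widetilde W$ be the resulting state, and put
$$f_\Pi(A)=H(\widetilde W\mid \widetilde X_V,Z_A)\in[0,Kn]\qquad\text{for }A\subseteq O .$$
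The next lemma says that remembering the useful entries $U$ forces the decoder to remember misses in proportion.

**Lemma 2.** $\ (1-p)p^{K-1}\,\mathbb E f_\Pi(M)\ \ge\ \theta_t\,\mathbb E\big[f_\Pi(M\setminus U)-f_\Pi(M)\big]-o(n).$

*Proof.* By independence, for $e\in O\setminus A$,
$$f_\Pi(A)-f_\Pi(A\cup\{e\})=I(Z_e;\widetilde W,\widetilde X_V,Z_A).$$
This lies in $[0,1]$ and is nondecreasing in $A$.

For $e=(s,i)$ with $s\le t$, obtain $\Pi^i$ and $M^i$ by deleting the entries at position $i$. Set $\partial_e=f_{\Pi^i}(M^i)-f_{\Pi^i}(M^i\cup\{e\})$. Note that $\Pi^i=\Pi$ if $e\in O$, and $M^i=M\setminus\{e\}$ if $e\in U$. Add the elements of $U$ to $M\setminus U$ one at a time, and then add those of $O\setminus M$. Monotonicity gives
$$f_\Pi(M\setminus U)-f_\Pi(M)\le\sum_{e\in U}\partial_e,\qquad f_\Pi(M)\ge\sum_{e\in O\setminus M}\partial_e .$$
The variable $\partial_e$ is independent of the hits at position $i$. Also, $P(e\in U)=(1-p)p^{K-1}+o(1)$ and $P(e\in O\setminus M)=\theta_t+o(1)$. Taking expectations proves the claim. ∎

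**Theorem 2.** *For every MDS code with $q\ge n$, every streaming decoder with $\mathsf{P_{err}}\to0$ has $S\ge(m_h(R)-o(1))\,n\log q$.*

*Proof.* Fano's inequality gives $S\ge(R-o(1))\,n\log q$. Now fix $1\le t\le h$, and let $I^*=I(X;W_t\mid X_F,\Gamma)$. Given $\Gamma$, the later reads are generated from $X_F$ and independent noise. Fano's inequality therefore gives
$$k-o(n)\le I(X;W_t,X_F\mid\Gamma)\le\mathbb E|F|+I^*,$$
and so
$$I^*\ge(R-1+p^{K-t})n-o(n).\tag{2}$$

Since $1-p^t<R$, with probability $1-o(1)$ the first $t$ reads hit at most $k$ positions. Given such a $\Gamma$, the MDS property shows that $(X_V,Y_1,\dots,Y_t)$ is distributed as in the auxiliary experiment. The state $W_t$ depends on $X$ only through $X_V$ and $Y_M$, and $X_F$ determines $Y_{M\setminus U}$. Consequently,
$$H(W_t\mid X,\Gamma)=\mathbb E f_\Pi(M)+o(n),$$
$$H(W_t\mid X_F,\Gamma)\le\mathbb E|V\setminus F|+\mathbb E f_\Pi(M\setminus U)+o(n).$$
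The second entropy minus the first is $I^*$. Moreover,
$$\mathbb E|V\setminus F|=\big(p^{K-t}-p^K-t(1-p)p^{K-1}\big)n+o(n).$$
With (2), this yields
$$\mathbb E\big[f_\Pi(M\setminus U)-f_\Pi(M)\big]\ge(t-g)(1-p)p^{K-1}n-o(n).$$
By Lemma 2, $H(W_t\mid X,\Gamma)\ge(t-g)\theta_tn-o(n)$. Finally,
$$\frac{S}{\log q}\ge I^*+H(W_t\mid X,\Gamma)\ge\big(R-1+p^{K-t}+(t-g)\theta_t\big)n-o(n).$$
Maximizing over $t$ gives (1) with $u=h$. ∎

If $R>1-p^{K-1}$, then $h=K-1$, so the two theorems match for every RS code. We also obtain the following.

**Corollary 1.**

1. *Every RS code can be reconstructed in place if $R\le R_{\rm maj}+(1-p)p^{K-1}$. This includes all $R\le R_{\rm KV}$.*
2. *If $p\le1/3$, every RS code can be reconstructed in place for all $K$ and all $R<1-p^K$. If $p>1/3$ and $K=3$, no MDS code of rate close enough to capacity can be.*

*Proof.* In the first claim, $g\ge K-1$, so $m_{K-1}(R)=R$. Put $A=R_{\rm maj}+(1-p)p^{K-1}$. Then $KA=1-p^K+(K-1)R_{\rm maj}$, which gives $R_{\rm KV}\le A$.

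Let $p\le1/3$. Then $\theta_1\le1/3$, and $t\theta_t\le t(t-1)3^{1-t}\le2/3$ for $t\ge2$. Since $1-p^{K-t}\ge2/3$, again $m_{K-1}(R)=R$. For $K=3$, as $R$ tends to capacity, we have $h=2$ and the term $t=2$ of (1) tends to $3p-1$. ∎

## IV. RS Codes over the $\mathsf{DMS}_{q,K}(p)$ Channel with High Noise

We now let $\epsilon$ and $K$ depend on $n$, so fingerprints are no longer of negligible size. We begin with a decoder that makes hard decisions.

**Theorem 3.** *For every $R\in(0,1)$ there is a constant $C$ with the following property. Let $k\le Rn$, $C\le\lambda\le1/\epsilon$ and $q\ge C/\epsilon^2$. Then every $[n,k]_q$ MDS code has a streaming decoder that uses at most $\lambda/\epsilon$ reads, has $\mathsf{P_{err}}\le e^{-\Omega(n)}$, and has*
$$S\le n\log q+\frac{Cn\log(1/\epsilon)}{\epsilon\lambda}.$$

*Proof.* Let $\tau=(1-R)/8$, $A=16\ln(1/\tau)$ and $N=\lceil A/(\epsilon\lambda)\rceil$. Then $2\le N\le2A/(\epsilon\lambda)$, and $N\epsilon\le1/2$ if $C$ is large. Use fingerprints with $Q=\lceil2A/(\tau\epsilon^2)\rceil\le q$ classes, each of density at most $2/Q$.

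Process $\lfloor\lambda/(\epsilon N)\rfloor\ge\lambda/(2\epsilon N)$ blocks of $N$ reads, keeping only the fingerprints of the current block. At each position, record the first symbol whose fingerprint repeats within a block.

A block hits a given position at least twice with probability at least $\binom N2\epsilon^2(1-\epsilon)^N\ge N^2\epsilon^2/8$. So the probability that no block does is at most $e^{-A/16}=\tau$. At each position, at most $A/\epsilon^2$ pairs of entries share a block. So a repeat involving a miss has probability at most $\tau$.

Given $X$, each position is therefore independently wrong or blank with probability at most $(1-R)/4$. By Hoeffding's inequality, the nearest codeword is $X$ with probability $1-e^{-\Omega(n)}$. The memory is $n(\lceil\log q\rceil+1+N\lceil\log Q\rceil)$, which obeys the stated bound for large $C$. ∎

**Theorem 4.** *For every $R\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $\mathcal C$ be an $[n,k]_q$ MDS code with $q\ge n\ge n_0$ and $k\ge Rn$. Let $0<\epsilon\le1$ and $3\le\lambda\le n^{1/7}$. Every streaming decoder that uses at most $\lambda/\epsilon$ reads and has $\mathsf{P_{err}}\le1/2$ satisfies*
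$$S\ge\frac{c\,n}{\epsilon\,\lambda\,\ln^4\lambda}.$$

We will run the decoder on arbitrary words and show that the square roots of its transcript probabilities are close to functions of degree $k/4$. The code is a negligible part of $\mathbb F_q^n$, so closeness on average over all words is not enough. We therefore control the error one window of reads at a time, through terms that themselves have low degree.

**Parameters.** Let $n$ be large, and set
$$d=\lfloor k/4\rfloor\ge Rn/5,\qquad b=\lceil C_0\ln\lambda\rceil,\qquad L=\lfloor1/(2b\epsilon)\rfloor,\qquad \ell=\lceil4b\lambda\rceil .$$
Here $C_0\ge5/R$ depends only on $R$, and is so large that
$$\ell e^{-Rb/5}\le10^{-4}\quad\text{for all }\lambda\ge3.\tag{3}$$
Success probability $1/2$ requires $2^S\ge q^k/2$. This already proves Theorem 4 when $\epsilon>1/(2b)$, because the claimed bound is then $O(C_0c\,n)$. So assume $\epsilon\le1/(2b)$. Then $L\ge1/(4b\epsilon)$. After appending reads that the decoder ignores, the stream consists of $\ell$ *windows* of $L$ reads.

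A window has at most $n/(2b)\le d/2$ hits in expectation. We modify the experiment so that a window with more than $d$ hits leaves the state unchanged. By the Chernoff bound, this changes the success probability by at most $\ell e^{-d/6}=o(1)$.

**Transcripts.** We allow any input $x\in(\mathbb F_q\cup\{*\})^n$, where a position holding $*$ produces only uniform symbols. Let $\kappa_j(\cdot\mid w,\Gamma,x)$ be the law of the state after window $j$, given the state $w$ before it and the set $\Gamma$ of hits in it. It depends on $x$ only through the positions met by $\Gamma$, and through at most $d$ positions.

A *transcript* of length $j$ is a sequence $\pi=(\Gamma_1,w_1,\dots,\Gamma_j,w_j)$. With $w_0=W_0$, define
$$P_x(\pi)=\prod_{s\le j}P(\Gamma_s)\,\kappa_s(w_s\mid w_{s-1},\Gamma_s,x),\qquad\psi_j(x,\pi)=\sqrt{P_x(\pi)} .$$
Also define
$$D_{j,\Gamma}(x,y)=D\big(\kappa_j(\cdot\mid w_{j-1},\Gamma,x),\,\kappa_j(\cdot\mid w_{j-1},\Gamma,y)\big),\qquad D_j=\mathbb E_\Gamma D_{j,\Gamma}.$$
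These depend on the transcript through $w_{j-1}$, which we suppress. The function $\sqrt{D_j}$ satisfies the triangle inequality.

For functions of a word and a transcript, let $\langle f,f'\rangle=\mathbb E_x\sum_\pi f(x,\pi)f'(x,\pi)$, with $x$ uniform on $\mathbb F_q^n$. A subscript $\mathcal C$ means that $x$ is uniform on $\mathcal C$ instead. Thus $\|\psi_j\|=\|\psi_j\|_{\mathcal C}=1$.

**Perturbations.** A *perturbation* draws $b$ independent uniform pairs $(i,a)\in[n]\times\mathbb F_q$ and, in order, overwrites position $i$ by $a$. Write $J$ for the set of positions drawn and $x'$ for the perturbed word. Write $x^J$ for $x$ with $*$ on $J$. If $x$ is uniform, then $(x,J,x')$ and $(x',J,x)$ have the same law.

The memory bound now enters only through the next lemma, which is proved in the appendix.

**Lemma 3.** *For every window $j$, every state $w_{j-1}$ and every $x\in\mathbb F_q^n$,*
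$$\mathbb E_{J,x'}\,D_j(x^J,x')\le\gamma:=5b^2\epsilon S/n .$$

So the decoder rarely notices the insertion of random symbols. It may well notice the removal of symbols that it has already learned, and it may do so in every window. The next lemma shows that this repeated effect does not accumulate. For transcripts $\pi$ of length $j-1$, put
$$v_j(x,\pi)=\mathbb E_{J,x'}\big[D_j(x,x')\,\psi_{j-1}(x',\pi)\big].$$

**Lemma 4.** *With $\zeta=e^{-b}+20\ell\sqrt{b/n}$, we have $\ \sum_{j=1}^{\ell}\|v_j\|^2\le32(b+1)\gamma+4\ell\zeta$.*

*Proof.* The triangle inequality gives
$$D_j(x,x')\le4\max\{D_j(x^J,x),\,D_j(x^J,x')\}.$$
Write $D_j(x,x')=D_j^A(x,x')+D_j^B(x,x')$, where $D_j^A=D_j$ if the first term attains the maximum and $D_j^A=0$ otherwise. This split also depends on $J$. Split $v_j=v_j^A+v_j^B$ accordingly.

Let $x$ be uniform, and let $(J',x')$ and $(J'',x'')$ be independent perturbations of it. Obtain $y'$ by applying the second perturbation to $x'$. Obtain $y''$ by applying the first perturbation to $x''$. For a function $G$ of these variables and of a transcript of length $j-1$, set
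$$\Omega_j[G]=\mathbb E\sum_\pi\sqrt{P_{x'}(\pi)P_{x''}(\pi)}\;G .$$
Then $\|v_j^A\|^2=\Omega_j[D_j^A(x,x')D_j^A(x,x'')]$, and likewise for $B$.

Let $\mathbb E'$ and $\mathbb E''$ denote expectation when a full transcript is drawn from $P_{x'}$ and $P_{x''}$, respectively. For nonnegative functions, the Cauchy–Schwarz and AM–GM inequalities give
$$\Omega_j[G]^2\le\min\{\mathbb E'G^2,\mathbb E''G^2\},\qquad \Omega_j[\min\{G',G''\}]\le\tfrac12\big(\mathbb E'G'+\mathbb E''G''\big).\tag{4}$$

*Step 1: the two perturbations barely interact.* Let $f(\Gamma)\in[0,1]$ be a fixed function of the hits in a window. Hits at different positions are independent, so $f$ has an orthogonal Efron–Stein decomposition $\sum_{I\subseteq[n]}f_I$ [18, Ch. 8]. The conditional mean of $f$ given the hits on $J$ has variance $\sum_{\emptyset\ne I\subseteq J}\mathbb E f_I^2$. Each nonempty $I$ lies in $J$ with probability at most $b/n$, so this variance is at most $b/(4n)$ on average. Also, $\Gamma$ avoids $J$ with probability at least $1-bL\epsilon\ge1/2$. Hence
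$$\mathbb E_J\big(\mathbb E[f\mid\Gamma\text{ avoids }J]-\mathbb Ef\big)^2\le b/n.\tag{5}$$

If $\Gamma$ avoids $J''$, then
$$D_{s,\Gamma}(x,x')=D_{s,\Gamma}(x'',y'')=D_{s,\Gamma}(x'',x').$$
Let $\mu'_s$ be the conditional mean of this common value, given that $\Gamma$ avoids $J''$. Symmetrically, given that $\Gamma$ avoids $J'$, let $\mu''_s$ be the conditional mean of
$$D_{s,\Gamma}(x,x'')=D_{s,\Gamma}(x',y')=D_{s,\Gamma}(x',x'').$$
Both conditioning events have probability at least $1/2$, so
$$\mu_s',\ \mu_s''\le2D_s(x',x'').\tag{6}$$

Define
$$\Delta_j=\sum_{s\le j}\Big(|\mu'_s-D_s(x,x')|+|\mu''_s-D_s(x',y')|+|\mu''_s-D_s(x,x'')|+|\mu'_s-D_s(x'',y'')|\Big).$$
Under $\mathbb E'$, the set $J''$ is independent of $(x,x',\pi)$, and $J'$ is independent of $(x',y',\pi)$. So (5) bounds the second moments of the first two differences under $\mathbb E'$. By symmetry, it bounds those of the last two under $\mathbb E''$. By (4),
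$$\Omega_j[\Delta_j]\le4\ell\sqrt{b/n}.\tag{7}$$

*Step 2: pairs that have already been distinguished carry little weight.* Summing $\sqrt{P_{x'}P_{x''}}$ over the outcome of window $s$ multiplies it by $1-D_s(x',x'')$. Since $(1-z)e^z\le1$, induction gives
$$\Omega_j\Big[\exp\sum_{s<j}D_s(x',x'')\Big]\le1 .$$
Let $\mathcal B_j$ be the event that $\Delta_j>1$ or $\sum_{s<j}D_s(x',x'')>b$. By Markov's inequality and (7), its $\Omega_j$-weight is at most $e^{-b}+4\ell\sqrt{b/n}$.

For any pair of words, let $D_j^\circ$ equal $D_j$ if $\sum_{s<j}D_s\le2b+1$, and $0$ otherwise. Along every transcript,
$$\sum_jD_j^\circ\le2b+2.\tag{8}$$
Outside $\mathcal B_j$, inequality (6) shows that $D_j=D_j^\circ$ on each of the pairs $(x,x')$, $(x,x'')$, $(x',y')$ and $(x'',y'')$.

*Step 3: the part $B$.* Outside $\mathcal B_j$,
$$D_j^B(x,x')D_j^B(x,x'')\le4\min\big\{D_j^\circ(x,x')\,D_j(x^{J''},x''),\ \ D_j^\circ(x,x'')\,D_j(x^{J'},x')\big\}.$$
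Under $\mathbb E'$ and given $(x,x',\pi)$, the pair $(J'',x'')$ is a fresh perturbation of $x$. By (4), symmetry and Lemma 3,
$$\|v_j^B\|^2\le4\gamma\,\mathbb E'D_j^\circ(x,x')+\zeta .$$

*Step 4: the part $A$.* We have $D_j(x,x'')\le D_j(x',y')+\Delta_j$, and symmetrically $D_j(x,x')\le D_j(x'',y'')+\Delta_j$. So outside $\mathcal B_j$,
$$D_j^A(x,x')D_j^A(x,x'')\le4\min\big\{D_j(x^{J'},x)\,D_j^\circ(x',y'),\ \ D_j(x^{J''},x)\,D_j^\circ(x'',y'')\big\}+4\Delta_j .$$
Under $\mathbb E'$ and given $(x',y',\pi)$, the pair $(J',x)$ is a fresh perturbation of $x'$. Moreover, $x^{J'}=(x')^{J'}$. By (4), (7), symmetry and Lemma 3,
$$\|v_j^A\|^2\le4\gamma\,\mathbb E'D_j^\circ(x',y')+\zeta .$$

By (8), the sum over $j$ of either bound is at most $8(b+1)\gamma+\ell\zeta$. Since $\|v_j\|^2\le2\|v_j^A\|^2+2\|v_j^B\|^2$, the lemma follows. ∎

*Proof of Theorem 4.* Suppose that $S$ violates the bound. Then
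$$\ell(b+1)\gamma=O(b^4\lambda\epsilon S/n)=O(C_0^4c).$$
By (3), $\ell^2e^{-b}\le10^{-8}$. Since $\lambda\le n^{1/7}$, we also have $\ell^3\sqrt{b/n}=o(1)$. For small $c$ and large $n$, Lemma 4 and the Cauchy–Schwarz inequality give
$$\sum_j\|v_j\|\le0.01.\tag{9}$$

Let $(Tf)(x,\pi)=\mathbb E_{J,x'}f(x',\pi)$. The operator $T$ multiplies a character of weight $r$ by $(1-r/n)^b$. Let $\phi_j$ be the orthogonal projection of $T\psi_j$ onto the functions of degree at most $d$ in $x$. Then
$$\phi_0=\psi_0=1,\qquad\|\phi_j\|\le1,\qquad\|T\psi_j-\phi_j\|\le e^{-Rb/5}.$$

For transcripts $\pi$ of length $j-1$, define
$$(\mathsf U_jf)(x,\pi)=\sum_{\Gamma,w}\sqrt{P(\Gamma)\,\kappa_j(w\mid w_{j-1},\Gamma,x)}\;f\big(x,(\pi,\Gamma,w)\big).$$
By the Cauchy–Schwarz inequality, $\mathsf U_j$ does not increase norms. It raises the degree by at most $d$. Directly from the definitions,
$$\langle\psi_j,f\rangle_{\mathcal C}=\langle\psi_{j-1},\mathsf U_jf\rangle_{\mathcal C},\qquad T\psi_{j-1}-\mathsf U_jT\psi_j=v_j .$$

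Put $e_j=\phi_{j-1}-\mathsf U_j\phi_j$. Its square has degree at most $4d\le k$. The MDS property therefore gives
$$\|e_j\|_{\mathcal C}=\|e_j\|\le\|v_j\|+2e^{-Rb/5}.$$
Likewise, $\|\phi_\ell\|_{\mathcal C}=\|\phi_\ell\|\le1$. Telescoping, and using (3) and (9),
$$\langle\psi_\ell,\phi_\ell\rangle_{\mathcal C}=1-\sum_j\langle\psi_{j-1},e_j\rangle_{\mathcal C}\ge0.98 .$$
Hence $\|\psi_\ell-\phi_\ell\|_{\mathcal C}\le0.2$.

There are at most $2^nq^d$ characters of weight at most $d$. By the Cauchy–Schwarz inequality, every word $y$ satisfies $\phi_\ell(y,\pi)^2\le2^nq^d\,\mathbb E_x\phi_\ell(x,\pi)^2$. Let $\chi(x,\pi)$ be the indicator that the output on transcript $\pi$ equals $x$. Each transcript has one output, so
$$\|\chi\phi_\ell\|_{\mathcal C}^2\le q^{-k}\,2^nq^d=o(1).$$
The success probability in the modified experiment is $\|\chi\psi_\ell\|_{\mathcal C}^2\le(0.2+o(1))^2$. This contradicts $\mathsf{P_{err}}\le1/2$. ∎

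**Corollary 2.** *Let $k/n\to R\in(0,1)$, $n\le q\le n^{O(1)}$, and $\epsilon=n^{-\beta}$ with $0<\beta\le1/7$. The following hold for every MDS code.*

1. *With unlimited memory, $O(n^\beta)$ reads suffice.*
2. *With $n^{1+\sigma}$ bits, where $0<\sigma<\beta$, the optimal number of reads is $n^{2\beta-\sigma+o(1)}$.*
3. *With $O(n\log q)$ bits, $n^{2\beta-o(1)}$ reads are necessary and $n^{2\beta}$ suffice.*

*Proof.* For the upper bounds, apply Theorem 3 with $\lambda=C$, $\lambda=n^{\beta-\sigma+\tau}$ and $\lambda=n^\beta$, respectively, where $\tau>0$ is arbitrarily small. For the lower bounds, apply Theorem 4 with $\lambda=n^{\beta-\sigma-\tau}$, taking $\sigma=0$ in the last case. ∎

## V. Conclusion

We determined how memory limits the reconstruction of RS codewords from a stream of noisy reads. For fixed noise, (1) gives the optimal memory of the best RS code at all but finitely many rates below capacity. For high noise, in the range of Corollary 2, no decoder saves more than a factor $n^{o(1)}$ in reads over one that waits for repeated symbols.

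Two questions remain open. We do not know whether every RS code attains $m_h(R)$ when $m_h(R)<m_{K-1}(R)$. We also do not know whether Theorem 4 holds without its logarithmic factors or for $\lambda>n^{1/7}$.

## References

[1] V. I. Levenshtein, "Efficient reconstruction of sequences," *IEEE Trans. Inf. Theory*, 47(1), 2001.

[2] S. Singhvi, H. M. Kiah and E. Yaakobi, "Reconstructing Reed–Solomon codes from multiple noisy channel outputs," arXiv:2601.09947, 2026.

[3] R. Koetter and A. Vardy, "Algebraic soft-decision decoding of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, 49(11), 2003.

[4] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005, 2026.

[5] F. G. Jeronimo, "Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes," arXiv:2609.05870, 2026.

[6] E. Haramaty, C. H. Lee and E. Viola, "Bounded independence plus noise fools products," *CCC*, 2017.

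[7] S. Lovett and J. Zhang, "Streaming lower bounds and asymmetric set-disjointness," *FOCS*, 2023.

[8] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," arXiv:2403.20283, 2024.

[9] S. Garg, P. K. Kothari, P. Liu and R. Raz, "Memory-sample lower bounds for learning parity with noise," arXiv:2107.02320, 2021.

[10] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770, 2026.

[11] M. Gupta, V. Guruswami and M. Singhal, "Tight bounds for stream decodable error-correcting codes," *CCC*, 2025.

[12] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 19(4), 1973.

[13] G. D. Forney, "On decoding BCH codes," *IEEE Trans. Inf. Theory*, 11(4), 1965.

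[14] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, 43(1), 1986.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 68(4), 2004.

[16] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, 48(4), 2001.

[17] M. Zhandry, "Secure identity-based encryption in the quantum random oracle model," *CRYPTO*, 2012.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

## Appendix

**Lemma 1 (restated).** *Fix $K\ge1$ and $\delta>0$. With probability $1-o(1)$, no codeword $c\ne X$ satisfies $c_i\in\{Y_{1,i},\dots,Y_{K,i}\}$ at $k+\delta n$ or more positions.*

*Proof.* Condition on $X$ and the hits. At each agreeing position, such a codeword equals $X_i$ or equals one of the misses. The first alternative occurs at most $k-1$ times. There are at most $(K+2)^n$ ways to choose the agreeing positions and the alternative at each.

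Fix one choice. Take $k$ of the chosen positions, including all those of the first kind. They determine $c$. At least $\delta n$ chosen misses remain, and they are independent and uniform. They all agree with $c$ with probability at most $q^{-\delta n}$. Since $q\ge n$, the union bound gives $(K+2)^nq^{-\delta n}=o(1)$. ∎

**Lemma 3 (restated).** *For every window $j$, every state $w_{j-1}$ and every $x\in\mathbb F_q^n$, we have $\mathbb E_{J,x'}D_j(x^J,x')\le5b^2\epsilon S/n$.*

*Proof.* Write $y^{i\to a}$ for $y$ with $a$ at position $i$. We first show that every $y\in(\mathbb F_q\cup\{*\})^n$ satisfies
$$\sum_{i=1}^n\mathbb E_{a\in\mathbb F_q}\,D_j(y^{i\to*},y^{i\to a})\le5\epsilon S.\tag{10}$$
Skipping windows with more than $d$ hits only decreases $D_j$, so we ignore that modification. Number the reads and states within the window by $1,\dots,L$.

For $s\le t$, let $I_\Gamma(s,t,i)=I(Y_{s,i};W_t)$, in nats, when the input is $y$ and the hit set is $\Gamma$. For fixed $y$ and $\Gamma$, all the entries are independent. Hence, for each $t$,
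$$\sum_{s\le t}\sum_iI_\Gamma(s,t,i)\le H(W_t)\le S.\tag{11}$$

Fix $i$, the set $\Gamma^0$ of hits at the other positions, and the hit times $s_1<\dots<s_r$ at position $i$. Put $s_{r+1}=L+1$. Let $\nu_m^a$ be the law of $W_L$ when position $i$ shows $a$ at times $s_m,\dots,s_r$ and uniform symbols at all other times. Then $\nu_1^a$ corresponds to $y^{i\to a}$, and $\nu_{r+1}^a$ corresponds to $y^{i\to*}$.

The experiments defining $\nu_m^a$ and $\nu_{m+1}^a$ apply the same channel to the state $W_{s_{m+1}-1}$. In the second experiment, this state has its law under $(y,\Gamma^0)$. In the first, it has that law conditioned on $Y_{s_m,i}=a$. Therefore
$$\mathbb E_aD(\nu_m^a,\nu_{m+1}^a)\le\tfrac12I_{\Gamma^0}(s_m,s_{m+1}-1,i).$$
The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E_aD(\nu_1^a,\nu_{r+1}^a)\le\frac r2\sum_{m=1}^rI_{\Gamma^0}(s_m,s_{m+1}-1,i).$$

Now average over the hit times. A pair $(s,t)$ appears in this sum with probability at most $\epsilon^2$ if $t<L$, and at most $\epsilon$ if $t=L$. Given that it appears, the mean of $r$ is at most $2+L\epsilon\le3$.

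The set $\Gamma^0$ is distributed as $\Gamma$ conditioned on avoiding position $i$, an event of probability at least $1/2$. So $\mathbb EI_{\Gamma^0}\le2\,\mathbb EI_\Gamma$. Summing over $i$ and using (11), the left side of (10) is at most $3(L\epsilon^2+\epsilon)S\le5\epsilon S$.

Finally, let $(i_1,a_1),\dots,(i_b,a_b)$ be the pairs of the perturbation. Obtain $z_m$ from $x$ by performing the first $m$ overwrites and then writing $*$ at $i_{m+1},\dots,i_b$. Then $z_0=x^J$ and $z_b=x'$.

Let $y$ be defined like $z_m$, but with the $m$-th overwrite omitted. It is independent of $(i_m,a_m)$. Either $z_{m-1}=z_m$, or $(z_{m-1},z_m)=(y^{i_m\to*},y^{i_m\to a_m})$. By (10), $\mathbb ED_j(z_{m-1},z_m)\le5\epsilon S/n$. The lemma follows from $D_j(z_0,z_b)\le b\sum_{m=1}^bD_j(z_{m-1},z_m)$. ∎
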